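# Gaussian Classifiers on the Sphere: The Worst-Case Error for Spherical-Heteroscedastic Distributions in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Data on a hypersphere are often classified by fitting a Gaussian to each class. This is known to be optimal for certain pairs of classes that differ by a rotation. For general pairs, the added error has been studied mainly by simulation. We determine how the worst-case error of the Gaussian classifier depends on the Bayes error, uniformly over the dimension and all parameters, for the Bingham, von Mises-Fisher, Kent and Fisher-Bingham families. For Bingham classes it attains the Bayes error exponent. For von Mises-Fisher and unimodal Kent classes the exponent can drop to its square root. Beyond the unimodality threshold, the error can stay bounded away from zero while the Bayes error vanishes. Multiplying each Gaussian density by one explicit scalar removes this failure. The reason is an equivalency theorem: for any spherical data with nonsingular covariance, the rescaled Gaussian fit and the maximum likelihood Fisher-Bingham fit have log-densities that differ, on average, by at most an absolute constant.

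**Keywords:** Directional Data, Fisher-Bingham Distribution, Quadratic Discriminant Analysis, Bayes Error, Maximum Entropy, Gaussian Isoperimetry.

## 1. Introduction

Normalized images, word frequencies and gene expression profiles are all points of a unit sphere $S^{p-1}$. The natural models for such data have normalizing constants and likelihood equations with no elementary solution. A common shortcut is to ignore the sphere, fit a Gaussian to each class, and compare the Gaussian densities.

Hamsici and Martinez (2007) asked what this shortcut costs. They called two classes *spherical-homoscedastic* when the classes have the same variances and a Bayes boundary made of hyperplanes. For such von Mises-Fisher (vMF) and Bingham pairs, and for Kent pairs under a further condition, they proved that nothing is lost. They examined the remaining, *spherical-heteroscedastic*, pairs numerically. Since almost every pair is of the second kind, the main question remained: *if the Bayes error is $\varepsilon$, how large can the error of the Gaussian classifier be?*

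We answer this question for all four families in their paper. We also study a *rescaled* classifier, in which the Gaussian density with mean $m$ and covariance $\Sigma$ is multiplied by

$$\tau=\sqrt{\operatorname{tr}\Sigma^2+m^T\Sigma m}.$$

Our main result is Table 1. Every entry is both an upper and a lower bound.

| Family | Gaussian classifier | Rescaled classifier |
|---|---|---|
| Bingham | $\varepsilon\, e^{\Theta(\sqrt L)}$ | $\varepsilon\, e^{\Theta(\sqrt L)}$ |
| vMF, or unimodal Kent | $e^{-\Theta(\sqrt L)}$ | $e^{-\Theta(\sqrt L)}$ |
| Kent | $1/4+o(1)$ | $e^{-\Theta(\sqrt L)}$ |
| Fisher-Bingham | $1/2+o(1)$ | $\Theta(1/L)$ |

*Table 1: Supremum of the error over all dimensions and all equiprobable pairs of classes with Bayes error at most $\varepsilon$, as $\varepsilon\to0$. Here $L=\log(1/\varepsilon)$, and all implied constants are absolute.*

The upper bounds rest on one fact: on the sphere, every Fisher-Bingham log-density equals the logarithm of its rescaled Gaussian fit plus a remainder of universally bounded mean size. No assumption of high concentration, high dimension or unimodality is needed.

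Section 2 fixes the models and reviews earlier work. Section 3 proves the equivalency theorem. Section 4 derives the upper bounds in Table 1, and Section 5 gives the matching examples. We conclude in Section 6. Appendix A lists the notation.

## 2. Spherical Data and Their Gaussian Fits

We write $S=S^{p-1}$, $p\ge2$, and integrate over $S$ with respect to surface measure. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.1 Spherical Distributions

A *Fisher-Bingham* density has the form

$$f(x)\propto\exp(b^Tx+x^TAx),\qquad x\in S,$$

with $A$ symmetric. It is *vMF* if $A=0$ and *Bingham* if $b=0$. It is *Kent* if $b=\kappa\mu$ with $\kappa\ge0$, $|\mu|=1$, $A\mu=0$ and $\operatorname{tr}A=0$. We call a Kent density *unimodal* if $\kappa\ge2\lambda_{\max}(A)$. For $p=3$ this is the condition $2\beta\le\kappa$ of Kent (1982). Every vMF density satisfies it.

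### 2.2 Parameter Estimation and Gaussian Approximations

A Fisher-Bingham law is a Gaussian conditioned on $S$. Kume and Wood (2005) used this to write its normalizing constant through the density of a Gaussian quadratic form. Contour integrals for that density appear in Kume and Sei (2018), Chen and Tanaka (2020) and Wu et al. (2026), and we use the same representation. Dimension-free bounds on its maximum are due to Götze et al. (2019) and Bobkov et al. (2020). Power (2026) bounded its value at the mean from below, in the centered case, by an isoperimetric argument. Lemma 3 uses a related argument.

Gaussian limits of spherical laws are known under high concentration (Kent, 1982) and in certain high-dimensional regimes (Dryden, 2005). The closest result to our equivalency theorem is that of Wu et al. (2026). They show that, in each dimension, the Bingham entropy is $\frac12\log\det\Sigma$ plus a Lipschitz function. Theorem 4 identifies that function up to a constant independent of the dimension. It also allows a linear term, and it controls the log-density pointwise, which is what classification requires.

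### 2.3 Classifiers

**Definition 1** *Let $f$ have mean $m$ and covariance $\Sigma$. Its Gaussian fit $g$ is the density of $N(m,\Sigma)$. Its thickness $\tau$ and remainder $R$ are given by*

$$\tau^2=E_f[x^T\Sigma x]=\operatorname{tr}\Sigma^2+m^T\Sigma m,\qquad R(x)=\log\frac{f(x)}{\tau g(x)}.$$

Thus $\tau^2$ is the average variance of the fit in the direction normal to the sphere. We write $z=\Sigma^{-1/2}(x-m)$.

Consider two equiprobable classes $f_1,f_2$ with Bayes error $\varepsilon=\frac12\int_S\min(f_1,f_2)$, and put $L=\log(1/\varepsilon)\ge\log2$. The *Gaussian classifier* chooses class 1 when $g_1>g_2$. The *rescaled classifier* chooses it when $\tau_1g_1>\tau_2g_2$. Their errors are $\mathcal E_G$ and $\mathcal E_\tau$. As in the theory of Hamsici and Martinez, both use the true class moments.

We will often use the formula

$$\mathrm{KL}\big(N(m_1,\Sigma_1)\,\|\,N(m_2,\Sigma_2)\big)=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)+\tfrac12\big|\Sigma_2^{-1/2}(m_1-m_2)\big|^2,\tag{1}$$

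where the $\lambda_j$ are the eigenvalues of $\Sigma_2^{-1}\Sigma_1$.

## 3. The Equivalency of Spherical and Normal Likelihoods

Let $\varphi$ be the density of $Y\sim N(\xi,C)$, with $C\succ0$, and put

$$Z=\int_S\varphi,\qquad v^2=\operatorname{Var}|Y|^2=2\operatorname{tr}C^2+4\xi^TC\xi,\qquad y=C^{-1/2}(x-\xi).$$

We call $\varphi$ a *parent* of $f$ if $f=\varphi/Z$ on $S$. For every $t>\lambda_{\max}(A)$, the choice $C=\frac12(tI-A)^{-1}$, $\xi=Cb$ gives a parent. As $t\to\infty$ we have $E|Y|^2\to0$, and as $t\downarrow\lambda_{\max}(A)$ we have $|Y|\to\infty$ in probability. Hence $f$ has a *balanced* parent, with $E|Y|^2=1$, and a *median* parent, with $P(|Y|\le1)=\frac12$. We start by bounding $Z$ from above.

**Lemma 2** *If $E|Y|^2\le1$, then $Z\le3.4/v$.*

**Proof** Take $C=\operatorname{diag}(c_i)$ and let $d=1-E|Y|^2\ge0$. For complex $s$ define $D_s=(I+2sC)^{-1}$, $\delta_s=-2sD_sC^{1/2}\xi$, and

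$$\Lambda(s)=\sum_i\Big[sc_i-\tfrac12\log(1+2sc_i)+\frac{2s^2c_i\xi_i^2}{1+2sc_i}\Big]=\int\frac{s^2}{2(1+as)}\,\Pi(da).\tag{2}$$

Here $\Pi$ is the sum over $i$ of the measure $a\,da$ on $[0,2c_i]$ and an atom of mass $4c_i\xi_i^2$ at $2c_i$. It has total mass $v^2$ and is supported in $[0,\sqrt2v]$.

Fix $u\in\mathbb R^p$. The function $r\mapsto\frac1{2\sqrt r}\int_{|x|^2=r}e^{u^Ty}\varphi$ is smooth and integrable on $(0,\infty)$. By completing the square, its Laplace transform is

$$\prod_i(1+2sc_i)^{-1/2}\exp\big(-s\xi^TD_s\xi+u^T\delta_s+\tfrac12u^TD_su\big).$$

This is analytic on the sector $|\arg s|\le2\pi/3$ and vanishes at infinity there. We invert at $r=1$ and use Jordan's lemma to move the path to $\Gamma=\{re^{\pm2\pi i/3}:r\ge0\}$. This gives

$$\int_Se^{u^Ty}\varphi=\frac1{\pi i}\int_\Gamma\exp\big(sd+\Lambda(s)+u^T\delta_s+\tfrac12u^TD_su\big)\,ds.\tag{3}$$

For $s\in\Gamma$ with $|s|=r$, we have $|1+as|^2=1-ar+a^2r^2\ge3/4$ and

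$$-\operatorname{Re}\Lambda(s)=\frac{r^2}4\int\frac{1+ar}{1-ar+a^2r^2}\,\Pi(da).$$

The integrand is at least $1/\max(1,ar-1)$, which gives the first inequality below. Keeping only the atoms of $\Pi$ gives the second:

$$-\operatorname{Re}\Lambda(s)\ge\psi(vr),\qquad-\operatorname{Re}\Lambda(s)\ge\tfrac14|\delta_s|^2,\qquad\text{where }\psi(t)=\frac{t^2}{4\max(1,\sqrt2t-1)}.\tag{4}$$

Now $\psi(t)=t^2/4$ for $t\le3/\sqrt2$, and $\psi(t)\ge(t+1/\sqrt2)/(4\sqrt2)$ beyond that point. Since $|e^{sd}|\le1$ on $\Gamma$, taking $u=0$ in (3) yields

$$Z\le\frac2{\pi v}\int_0^\infty e^{-\psi}\le\frac2{\pi v}\Big(\sqrt\pi+4\sqrt{2/e}\Big)<\frac{3.4}v.\qquad\blacksquare$$

For a lower bound we use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that a smooth set of standard Gaussian measure $\alpha$ has Gaussian perimeter at least $J(\alpha)=\Phi'(\Phi^{-1}(\alpha))$, where $\Phi$ is the normal distribution function. By the coarea formula, the set $\{y:|\xi+C^{1/2}y|\le1\}$ has perimeter $\int_S\varphi(x)\sqrt{x^TCx}$. By Cauchy-Schwarz, every parent of $f$ therefore satisfies

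$$Z\sqrt H\ge J\big(P(|Y|\le1)\big),\qquad H=E_f[x^TCx].\tag{5}$$

**Lemma 3** *Let $\varphi$ be a balanced parent of $f$. Then:*

*(a) $Z\asymp1/v$ and $H\asymp v^2$.*

*(b) $E_fe^{u^Ty}\lesssim e^{3|u|^2}$ for all $u$.*

*(c) The mean $\eta$ and covariance $V$ of $y$ under $f$ satisfy $|\eta|\lesssim1$ and $V=I-\theta C+N$, where $|\theta|\lesssim1/v$ and $\|N\|_*\lesssim1$. If $\xi=0$ and $C=\operatorname{diag}(c_i)$, then $N$ is diagonal and $|N_{ii}|\lesssim c_i^2/v^2$.*

**Proof** The variable $Q=|Y|^2-1$ is centered, and $\Lambda(s)=\log Ee^{-sQ}$. By (2), its fourth cumulant is $12\int a^2\,d\Pi\le24v^4$, so $EQ^4\le27v^4$. Hölder's inequality gives $EQ_+=EQ_-\ge v/(2\sqrt{27})$. Hence each sign of $Q$ has probability at least $1/108$, and (5) gives $Z^2H\gtrsim1$.

The divergence theorem for the field $\varphi(x)Cx$ on the unit ball gives

$$ZH=E\big[(\operatorname{tr}C-(Y-\xi)^TY)\,\mathbf 1_{|Y|\le1}\big]\le\sqrt{2\operatorname{tr}C^2+\xi^TC\xi}\le v.$$

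Dividing, $Z\gtrsim1/v$. With Lemma 2, these inequalities prove (a).

Define the complex measure $\omega(ds)=e^{\Lambda(s)}ds/(\pi iZ)$ on $\Gamma$. By (3),

$$E_fe^{u^Ty}=\int\exp\big(u^T\delta_s+\tfrac12u^TD_su\big)\,d\omega,\tag{6}$$

and in particular $\int d\omega=1$. By (4) and (a),

$$\int(1+v^2|s|^2)\,e^{|\delta_s|^2/8}\,d|\omega|\lesssim\int_0^\infty(1+t^2)e^{-\psi(t)/2}dt\lesssim1.\tag{7}$$

Part (b) follows because $|u||\delta_s|\le2|u|^2+|\delta_s|^2/8$ and $\|D_s\|\le2/\sqrt3$.

Differentiating (6) gives $\eta=\int\delta_s\,d\omega$ and $E_f[yy^T]=\int(D_s+\delta_s\delta_s^T)\,d\omega$. Since $D_s=I-2sC+4s^2C^2D_s$, the decomposition in (c) holds with

$$\theta=2\int s\,d\omega,\qquad N=\int(4s^2C^2D_s+\delta_s\delta_s^T)\,d\omega-\eta\eta^T.$$

Both are real by conjugate symmetry. The bounds follow from (7) and $\operatorname{tr}C^2\le v^2/2$. ■

The parent need not resemble the Gaussian fit. For a concentrated vMF law, their variances along the mean direction differ by an unbounded factor. On the sphere, however, their log-densities are close after normalization.

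**Theorem 4** *Every Fisher-Bingham density, in every dimension, satisfies the following.*

*(a) $\int_S\tau g\le e$, and $-1\le E_fR\le\frac12\log(2\pi e)$.*

*(b) On $S$ we have $R=r_0+a^Tz+z^TMz$, with $M$ symmetric and $|r_0|+|a|+\|M\|_*\lesssim1$.*

**Proof** Under $g$, the squared norm has mean one and variance at least $2\tau^2$. Lemma 2 gives $\int_S\tau g\le3.4/\sqrt2<e$. By Jensen's inequality, $E_fR\ge-\log\int_S\tau g\ge-1$.

For any parent $\varphi$, the function $\log(\varphi/g)$ is quadratic, so it has the same mean under $f$ and $g$. Therefore

$$E_fR=-\mathrm{KL}(g\|\varphi)-\log(\tau Z).\tag{8}$$

Take the median parent, and let $k$ be the largest eigenvalue of $\Sigma^{-1}C$. Then $H\le k\tau^2$, and (5) gives $\tau Z\ge(2\pi k)^{-1/2}$. By (1), $\mathrm{KL}(g\|\varphi)\ge\frac12(\log k-1)$. When these two bounds are inserted in (8), $k$ cancels and we obtain (a).

For (b), take the balanced parent and put $U=C^{-1/2}\Sigma^{1/2}$. Then $y=Uz+\eta$, $V=UU^T$ and $U^TCU=\Sigma$. Lemma 3(c) gives $\|I-U^TU\|_F=\|I-V\|_F\lesssim1$, and hence $\|U\|\lesssim1$. Up to an additive constant,

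$$2R=|z|^2-|y|^2=z^T(I-U^TU)z-2\eta^TUz.$$

Multiply $\theta C=I-V+N$ by $U^T$ on the left and $U$ on the right. Rearranging,

$$I-U^TU=\theta\Sigma+2M,\qquad2M=(I-U^TU)^2-U^TNU.$$

Thus $\|M\|_*\lesssim1$. The matrix $\theta\Sigma$ may have a large trace, but on the sphere its quadratic form is affine:

$$z^T\Sigma z=|x-m|^2=1-|m|^2-2m^T\Sigma^{1/2}z.$$

We can therefore take $a=-U^T\eta-\theta\Sigma^{1/2}m$. Since $\Sigma^{1/2}m=U^T(C^{1/2}\xi+C\eta)$ has norm $\lesssim v$, we get $|a|\lesssim1$. Finally, $r_0=E_fR-\operatorname{tr}M$ is bounded by (a). ■

Proposition 15 will show that the constant $\frac12\log(2\pi e)$ is optimal. Diagonalizing $M$ in (b) gives unit vectors $u_j$ and weights $\alpha_j\ge0$ with

$$|R|\lesssim1+\sum_j\alpha_j(u_j^Tz)^2,\qquad\sum_j\alpha_j=1.\tag{9}$$

The mean of the right-hand side depends only on the first two moments. The theorem thus applies to data that follow no model at all.

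**Corollary 5** *Let $P$ be any distribution on $S$ with nonsingular covariance, for instance an empirical one. Compute $g$ and $\tau$ from its moments. Then the maximum likelihood Fisher-Bingham density $\hat f$ exists, and*

$$-1\le E_P\log\hat f-E_P\log(\tau g)\le\tfrac12\log(2\pi e),\qquad E_P\big|\log\hat f-\log(\tau g)\big|\lesssim1.$$

**Proof** The maximizer exists and matches the moments of $P$ whenever $E_P(x,xx^T)$ lies in the relative interior of the convex hull of $\{(x,xx^T):x\in S\}$ (Barndorff-Nielsen, 1978).

Suppose this condition fails. Then some quadratic polynomial $Q\ge0$ on $S$, not identically zero there, has $E_PQ=0$. Let $x_0\in S$ be a zero of $Q$, with Lagrange multiplier $t$. The polynomial $Q+t(|x|^2-1)$ is a quadratic form in $x-x_0$. It is nonnegative along every chord through $x_0$, and hence on all of $\mathbb R^p$. Its mean under $g$ equals its mean under $P$, which is zero. It must vanish identically, a contradiction.

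Now apply Theorem 4 and (9) to $\hat f$. ■

## 4. Spherical-Heteroscedastic Classes

We next turn bounds on $R$ into bounds on the classification error.

**Lemma 6** *Let classes $f_i$ have priors $\pi_i$ and Bayes error $\varepsilon$, and let $h_i$ be positive functions. For all $s,t\ge0$, the rule that maximizes $\pi_ih_i$ has error at most*

$$(1+e^{s+t})\varepsilon+\max_iP_i(f_i>e^th_i)+e^t\max_i\int_{h_i>e^sf_i}h_i .$$

**Proof** Let $i(x)$ be the Bayes decision and $j(x)$ the decision of the rule. The excess error is at most $\int_{i\ne j}\pi_if_i$. The points where $f_i>e^th_i$ contribute at most the second term. Elsewhere, $\pi_if_i\le e^t\pi_jh_j$. Among those points, the ones with $h_j>e^sf_j$ contribute at most the third term. The rest contribute at most $e^{s+t}\int_{i\ne j}\pi_jf_j\le e^{s+t}\varepsilon$. ■

We state our results for two equiprobable classes. Since Lemma 6 is general, the upper bounds for $\mathcal E_\tau$ hold for any number of classes and any priors, provided $\varepsilon\le\frac12$.

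In this section we label the classes so that $\rho=\tau_1/\tau_2\ge1$. The Gaussian classifier then compares $\tau_1g_1$ with $\rho\,\tau_2g_2$. It chooses class 2 whenever the rescaled classifier does, so

$$\mathcal E_G\le\mathcal E_\tau+\tfrac12P_1(g_1\le g_2).\tag{10}$$

### 4.1 Modelling Bingham Classes

Although the remainder is quadratic, for Bingham laws it has Gaussian tails.

**Lemma 7** *Let $f$ be Bingham, with balanced parent $N(0,C)$. Then $\tau\asymp v$, $|R|\lesssim\sqrt p$, and $E_fe^{t|R|}\lesssim e^{Kt^2}$ for all $t\ge0$.*

**Proof** Take $C=\operatorname{diag}(c_i)$. By symmetry, $m=0$ and $\Sigma$ is diagonal. Lemma 3 gives $\Sigma\preceq KC$ and $v^2\lesssim H=\operatorname{tr}C\Sigma\le v\tau$. Hence $\tau\asymp v$ and $\tau Z\asymp1$. By (8), $\mathrm{KL}(g\|\varphi)\lesssim1$, so (1) gives $V_{ii}\asymp1$.

In the proof of Theorem 4 we now have $a=0$, and $M$ is diagonal with $|M_{ii}|\lesssim c_i^2/v^2$. Since $z_i^2\asymp x_i^2/c_i$,

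$$|R|\lesssim1+T,\qquad T=x^TCx/v^2.$$

As $\|C\|\le v$ and $v^2\ge2/p$, we have $T\le\sqrt p$.

On the sphere, $tT=t/v-x^TBx$, where $B=(t/v)(I-C/v)$ satisfies $0\preceq B\preceq(t/v)I$. Therefore

$$E_fe^{tT}=e^{t/v}\det(I+2BC)^{-1/2}\,Z'/Z,$$

where $Z'$ belongs to the centered Gaussian with covariance $C'=C(I+2BC)^{-1}$. We have $C/(1+2t)\preceq C'\preceq C$, so Lemmas 2 and 3 give $Z'/Z\lesssim1+2t$. Also,

$$-\tfrac12\log\det(I+2BC)\le-\operatorname{tr}BC+\operatorname{tr}\big((BC)^2\big)\le-t/v+t/2+t^2/2.$$

Thus $E_fe^{tT}\lesssim(1+2t)e^{(t+t^2)/2}$, which proves the last claim. ■

**Theorem 8** *For any two Bingham classes,*

$$\max(\mathcal E_G,\mathcal E_\tau)\le\varepsilon\exp\big(K\sqrt{\min(L,p)}\big).$$

**Proof** We first show that $\rho\lesssim L$. By Lemma 7 it suffices to bound $v_1/v_2$, and we may assume this ratio exceeds a large constant. Let $\varphi'$ be the centered Gaussian density with covariance $C'=2(C_1^{-1}+C_2^{-1})^{-1}$, and define $Z'$ and $v'$ accordingly. The function $\sqrt{\varphi_1\varphi_2}$ is a multiple of $\varphi'$ with integral at most one. Hence

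$$\varepsilon\le\int_S\sqrt{f_1f_2}\le\frac{Z'}{\sqrt{Z_1Z_2}}\lesssim v_1Z'.$$

Since $C'\preceq2C_2$, we have $v'\le2v_2$. With $\Delta=C_1-C_2$, the identity $2C'=C_1+C_2-\Delta(C_1+C_2)^{-1}\Delta$ gives

$$d:=1-\operatorname{tr}C'\ge\frac{\|\Delta\|_F^2}{2\|C_1+C_2\|}\gtrsim v_1.$$

Put $t=1/(4v')$ and $C''=C'(I-2tC')^{-1}$. Then $C''\succeq C'$ and $\operatorname{tr}C''\le1-d+v'/2\le1$. On the sphere, $\varphi'=e^{-t}\det(I-2tC')^{-1/2}\varphi''$, where $\varphi''$ is the density of $N(0,C'')$. The prefactor is at most $e^{-td+1/16}$. Lemma 2 applied to $\varphi''$ now gives

$$\varepsilon\lesssim(v_1/v')\,e^{-cv_1/v'}\lesssim e^{-cv_1/v_2}.$$

This proves $\rho\lesssim L$. Also $\rho\le\sqrt p$, because $p^{-1/2}\le\tau_i\le1$.

Apply Lemma 6 with $h_1=\tau_1g_1$ and $h_2=r\tau_2g_2$, where $r\in\{1,\rho\}$, and with $s=t+\log r$. By Lemma 7 and Cauchy-Schwarz, both $P_i(R_i>t)$ and $E_i[e^{-R_i};R_i<-t]$ are $\lesssim e^{-ct^2}$. The error is therefore

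$$\lesssim\rho\,e^{2t}\varepsilon+\rho\,e^{t-ct^2}.$$

Taking $t=K\sqrt L$ gives the bound $\varepsilon e^{K\sqrt L}$. Taking $t=K\sqrt p$ makes the exceptional sets empty and gives $\varepsilon e^{K\sqrt p}$. ■

In each fixed dimension, the Gaussian classifier is thus within a constant factor of the Bayes error for all Bingham pairs.

### 4.2 Modelling Fisher-Bingham Classes

In general, $R$ has heavier tails under $f$. Under the Gaussian fit its tails are always exponential, and this removes one term of Lemma 6.

**Proposition 9** *There is an absolute constant $c_0\in(0,1]$ with the following property. For any two Fisher-Bingham classes and $1\le r\le e^{c_0L/32}$, the rule comparing $\tau_1g_1$ with $r\tau_2g_2$ has error*

$$\lesssim e^{-c_0L/16}+\max_iP_i(R_i>c_0L/8).$$

**Proof** The fit $g$ is itself a balanced parent of the density $f^*=g/\int_Sg$. Lemma 3(b) gives $E_{f^*}e^{u^Tz}\lesssim e^{3|u|^2}$. Hence $E_{f^*}e^{c(u^Tz)^2}\lesssim1$ for unit vectors $u$. By (9) and convexity, $E_{f^*}e^{c_0|R|}\lesssim1$ for some $c_0\in(0,1]$. Together with Theorem 4(a), this gives $\int_{|R|>s}\tau g\lesssim e^{-c_0s}$.

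Apply Lemma 6 with $s=L/4$ and $t=c_0L/8$. The first term is at most $2e^{-5L/8}$. The third is $\lesssim r^2e^{t-c_0s}\le e^{-c_0L/16}$. ■

**Theorem 10** *For any two Fisher-Bingham classes, $\mathcal E_\tau\le K/L$ and $\mathcal E_G\le\frac12+K/L$.*

**Proof** By (9), $E_i|R_i|\lesssim1$. Use Markov's inequality in Proposition 9 with $r=1$, and then (10). ■

### 4.3 Modelling vMF and Kent Classes

A Kent law has a mirror symmetry that lets us compare it with a log-concave measure. We use two inequalities of Carbery and Wright (2001). If $\nu$ is a log-concave probability measure and $P$ is a polynomial of degree at most $d\le4$ with $\|P\|_{L^1(\nu)}>0$, then for $k\ge1$ and $\delta>0$,

$$\|P\|_{L^k(\nu)}\lesssim k^d\|P\|_{L^1(\nu)},\qquad\nu\big(|P|\le\delta\|P\|_{L^1(\nu)}\big)\lesssim\delta^{1/d}.\tag{11}$$

**Lemma 11** *Let $f$ be Kent, let $\ell$ be a polynomial of degree at most two with $E_f|\ell|>0$, and let $0<\delta<1$. Then:*

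*(a) $P_f(|R|>t)\lesssim e^{-c\sqrt t}$ for all $t\ge0$.*

*(b) $P_f(|\ell|\le\delta E_f|\ell|)\le\frac12+K\delta^{1/6}$.*

*(c) If $f$ is unimodal, $P_f(|\ell|\le\delta E_f|\ell|)\lesssim\delta^{1/24}$.*

**Proof** Since $A\mu=0$ and $\operatorname{tr}A=0$, the eigenvalue $\lambda=\lambda_{\max}(A)$ has a unit eigenvector $q\perp\mu$. Write $x=\bar x\pm\sqrt w\,q$, with $\bar x\in q^\perp$ and $w=1-|\bar x|^2$. Under $f$, the sign is uniform and independent of $\bar x$. The function

$$F(\bar x)=\exp\big(\kappa\mu^T\bar x+\bar x^T(A-\lambda I)\bar x\big)$$

is log-concave on $q^\perp$. Let $\nu$ be the probability measure proportional to $F\,d\bar x$ on the ball $\{w\ge0\}$. Surface measure on each hemisphere is $w^{-1/2}d\bar x$, so the law of $\bar x$ under $f$ has a density $D\propto w^{-1/2}$ with respect to $\nu$.

The function $G(t)=\int_{w\ge t}F\big/\int_{w\ge0}F$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Define $w_0>0$ by $G(w_0)=\frac12$. Since $G(0)=1$,

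$$G(tw_0)\ge2^{-t}\ \text{ for }t\in[0,1],\qquad G(tw_0)\le2^{-t}\ \text{ for }t\notin[0,1].\tag{12}$$

In particular, $\nu(w<tw_0)\le t$ and $\|w\|_{L^k(\nu)}\lesssim kw_0$. It follows that $D\asymp(w/w_0)^{-1/2}$, $E_\nu D^{3/2}\lesssim1$ and $E_\nu D^{-1}\lesssim1$. By Hölder's inequality, every function $h(\bar x)\ge0$ satisfies

$$E_fh\lesssim\|h\|_{L^3(\nu)},\qquad E_\nu h\lesssim\|h\|_{L^2(f)}.\tag{13}$$

(a) Let $h$ be an affine function of $\bar x$, or $\sqrt w$. By (11), (12) and (13),

$$\|h\|_{L^k(f)}\lesssim\|h\|_{L^{3k}(\nu)}\lesssim k\|h\|_{L^1(\nu)}\lesssim k\|h\|_{L^2(f)}.$$

For a unit vector $u$, the variable $u^Tz$ is the sum of an affine function of $\bar x$ and a multiple of $q^Tx$. These two terms are orthogonal in $L^2(f)$, so $\|u^Tz\|_{L^k(f)}\lesssim k$. By (9), $\|R\|_{L^k(f)}\lesssim k^2$. Markov's inequality with $k=c\sqrt t$ gives (a) for large $t$, and the claim is trivial for bounded $t$.

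(b) On the sphere, write $\ell(x)=P(\bar x)+Q(\bar x)\,q^Tx$, with $\deg P\le2$ and $\deg Q\le1$. Let $x'$ be the mirror image of $x$ in $q^\perp$. Then

$$\ell(x)^2+\ell(x')^2=2(P^2+wQ^2),\qquad\ell(x)\ell(x')=P^2-wQ^2.$$

By (13) and (11), $(E_f|\ell|)^2\le E_f(P^2+wQ^2)\lesssim E_\nu(P^2+wQ^2)$. If the event in (b) holds at both $x$ and $x'$, then $P^2+wQ^2\lesssim\delta^2E_\nu(P^2+wQ^2)$. This has $\nu$-measure $\lesssim\delta^{1/2}$, and hence probability $\lesssim\delta^{1/6}$ under $f$. Since $x$ and $x'$ have the same law, (b) follows.

(c) The reflection $\bar x\mapsto\bar x+2(1-\mu^T\bar x)\mu$ maps the unit ball of $q^\perp$ to the unit ball centered at $2\mu$. It changes $\log F$ by $2(1-\mu^T\bar x)(\kappa-2\lambda)\ge0$. Hence $G(-t_0)=2$ for some $t_0>0$.

Let $\nu'$ be the log-concave probability measure proportional to $F$ on the larger ball $\{w\ge-t_0\}$. Then $\nu\le2\nu'$. By (12), $G(-w_0/2)\le\sqrt2$, so the shell $\{w\le-w_0/2\}$ has $\nu'$-measure at least $\frac14$. On this shell,

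$$P^2-wQ^2\ge\tfrac12(P^2+w_0Q^2).$$

By (11), a nonnegative polynomial of degree at most four has a fixed fraction of its integral on any set of measure at least $\frac14$. Therefore

$$E_{\nu'}|P^2-wQ^2|\gtrsim E_{\nu'}(P^2+w_0Q^2)\gtrsim E_\nu(P^2+wQ^2)\gtrsim(E_f|\ell|)^2.$$

The middle step uses $E_\nu wQ^2\le\|w\|_{L^2(\nu)}\|Q^2\|_{L^2(\nu)}\lesssim w_0E_\nu Q^2$.

Now suppose $|\ell(x)|\le\delta E_f|\ell|$. Then either $|\ell(x')|\ge\delta^{-1/2}E_f|\ell|$, or $|P^2-wQ^2|\le\delta^{1/2}(E_f|\ell|)^2$. The first event has probability at most $\delta^{1/2}$. The second has $\nu'$-measure $\lesssim\delta^{1/8}$ by (11), and so probability $\lesssim\delta^{1/24}$ by (13). ■

**Theorem 12** *For any two Kent classes, $\mathcal E_\tau\le Ke^{-c\sqrt L}$ and $\mathcal E_G\le\frac14+Ke^{-c\sqrt L}$. If both classes are unimodal, in particular if both are vMF, then $\mathcal E_G\le Ke^{-c\sqrt L}$.*

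**Proof** Proposition 9 and Lemma 11(a) give the bound on $\mathcal E_\tau$. They give the same bound on $\mathcal E_G$ when $\rho\le e^{c_0L/32}$. Assume then that $\rho>e^{c_0L/32}$. We may also assume that $L$, and hence $\rho$, is large.

Let $\ell=\log(g_1/g_2)$. Since $\ell$ is quadratic, $E_1\ell$ equals $\mathcal D=\mathrm{KL}(g_1\|g_2)$. By (1),

$$\Sigma_1\preceq K(1+\mathcal D)\Sigma_2,\qquad(m_1-m_2)(m_1-m_2)^T\preceq2\mathcal D\,\Sigma_2.$$

Hence $\Sigma_1+m_1m_1^T\preceq K(1+\mathcal D)(\Sigma_2+m_2m_2^T)$. As $\tau^2=\operatorname{tr}[\Sigma(\Sigma+mm^T)]$, we get $\rho\lesssim1+\mathcal D$. Thus $E_1|\ell|\gtrsim\rho$.

Where $\ell<-\sqrt\rho$ and $R_1\le\sqrt\rho/2$, we have $f_1\le\rho e^{-\sqrt\rho/2}\tau_2g_2$. By Theorem 4(a) and Markov's inequality, $P_1(\ell<-\sqrt\rho)\lesssim\rho^{-1/2}$.

Lemma 11 with $\delta=K\rho^{-1/2}$ bounds $P_1(|\ell|\le\sqrt\rho)$ by $\frac12+K\rho^{-1/12}$ in general, and by $K\rho^{-1/48}$ in the unimodal case. All these powers of $\rho$ are at most $e^{-cL}$. The result follows from (10). ■

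## 5. Worst-Case Examples

The bounds of Section 4 increase with $\varepsilon$ when $\varepsilon$ is small, so they give the upper bounds in Table 1. We now prove the lower bounds. In this section $\varepsilon$ is a prescribed, sufficiently small number and $L=\log(1/\varepsilon)$.

### 5.1 Bingham Classes

**Proposition 13** *There is a Bingham pair with Bayes error at most $\varepsilon$ for which both classifiers have error at least $\varepsilon e^{c\sqrt L}$.*

**Proof** Let $n=p-3$ and $f_a\propto\exp\big((n+a\sqrt n)x_1^2/2\big)$, with $a\ge0$. We compare $f_0$ with $f_a$, first letting $n\to\infty$ and then taking $a$ large.

Under the uniform law, $x_1$ has density proportional to $(1-x_1^2)^{n/2}$. By dominated convergence, using $\log(1-t)\le-t-t^2/2$, the variable $T=\sqrt n\,x_1^2$ converges under $f_a$, with all moments, to the law with density

$$\propto T^{-1/2}e^{-(T-a)^2/4},\qquad T>0.$$

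Let $s_a$ be its mean. Then $s_a=a+o(1)$ as $a\to\infty$. For $a=0$, integration by parts gives $ET^2=1$. Hence $s_0<1$ and $\delta:=1/s_0-s_0>0$.

The covariance of $f_a$ has one eigenvalue $\sigma\sim s_a/\sqrt n$, and the others equal $(1-\sigma)/(p-1)$. Up to terms that do not depend on $a$,

$$\log g_a=-\frac{x_1^2}{2\sigma}-\frac{\log\sigma}2-\frac{p-1}2\Big[\frac{1-x_1^2}{1-\sigma}+\log(1-\sigma)\Big]\longrightarrow\Big(s_a-\frac1{s_a}\Big)\frac T2-\frac{s_a^2}4-\frac{\log s_a}2.$$

Also $n\tau_a^2\to1+s_a^2$. In the limit, each classifier therefore chooses $f_a$ when $T$ exceeds a threshold of the form

$$\frac{s_a^2/2+O(\log a)}{s_a-1/s_a+\delta}=\frac{a-\delta}2+o(1).$$

Its error on the class $f_0$ is $\exp(-a^2/16+\delta a/8+o(a))$. The threshold $a/2$ has error at most $\exp(-a^2/16+o(a))$ on both classes. Choose $a$ so that $L=a^2/16-\delta a/32$, and then take $n$ large. The Bayes error is below $\varepsilon$, and both classifiers have error at least $\varepsilon e^{\delta a/16}\ge\varepsilon e^{\delta\sqrt L/4}$. ■

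### 5.2 vMF Classes

Consider a vMF law on $S^2$ with $\kappa\to\infty$. The variable $T=\kappa(1-\mu^Tx)$ has density proportional to $e^{-T}$ on $[0,2\kappa]$. The eigenvalues of $\Sigma$ are asymptotic to $\kappa^{-2},\kappa^{-1},\kappa^{-1}$. The contribution of the direction $\mu$ to $|z|^2$ is $(T-ET)^2/\operatorname{Var}T$, and that of the other two directions is $\lesssim T$. Hence, for large $\kappa$,

$$g\asymp\kappa^2\ \text{ when }T\le1,\qquad g\lesssim\kappa^2e^{-T^2/3}\ \text{ on }S.\tag{14}$$

The true density decays like $e^{-T}$, so the fit has tails that are too light.

**Proposition 14** *There is a vMF pair on $S^2$ with Bayes error at most $\varepsilon$ for which both classifiers have error at least $e^{-K\sqrt L}$.*

**Proof** Let class 1 be uniform and let class 2 have $\kappa=\varepsilon^{-2}$. Choosing class 2 when $T\le\log\kappa$ gives error $\lesssim(\log\kappa)/\kappa$, so the Bayes error is below $\varepsilon$. On $S$, both $g_1$ and $\tau_1$ are absolute constants, and $\tau_2\le1$. By (14), both classifiers choose class 1 when $T\ge3\sqrt{\log\kappa}$. Under class 2, this has probability $\gtrsim e^{-3\sqrt{2L}}$. ■

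### 5.3 Kent and Fisher-Bingham Classes

The remaining examples come from one family on $S^2$. For $0<\alpha<1$ and $\alpha'=\sqrt{1-\alpha^2}$, let

$$f_{n,h,t}(x)\propto\exp\big(-n(x_1-\alpha)^2-2(\sqrt n\,x_3-t)^2+hx_2\big).$$

For $h=t=0$ this is a Kent density, with $\kappa=2n\alpha$ and $A=n\operatorname{diag}(0,1,-1)$. Its ratio $2\lambda_{\max}(A)/\kappa=1/\alpha$ can be any number greater than one.

**Proposition 15** *The following statements hold on $S^2$.*

*(a) Among pairs with Bayes error at most $\varepsilon$, the supremum of $\mathcal E_G$ is at least $\frac14$ for Kent classes and at least $\frac12$ for Fisher-Bingham classes.*

*(b) Among Fisher-Bingham pairs with Bayes error at most $\varepsilon$, the supremum of $\mathcal E_\tau$ is at least $1/(16L+4)$.*

*(c) The constant $\frac12\log(2\pi e)$ in Theorem 4 cannot be lowered.*

**Proof** Fix $h$ and $t$, and let $n\to\infty$. The mass concentrates exponentially near the two points $(\alpha,\pm\alpha',0)$, where surface measure is $dx_1dx_3/|x_2|$. Hence the variables $\sqrt n(x_1-\alpha)$, $\zeta=\sqrt n\,x_3$ and $x_2$ converge jointly, with all moments, to independent limits. The first two limits are $N(0,\frac12)$ and $N(t,\frac14)$. The third equals $-\alpha'$ with probability $\gamma=1/(1+e^{2\alpha'h})$, and $\alpha'$ otherwise. In particular, $n^2\det\Sigma$ has a positive limit.

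(a) Take $f_1=f_{n,h,0}$. Let $f_2$ be vMF with mean direction $(\alpha,\alpha',0)$ and concentration $n^{2/3}$. The two classes have widths of order $n^{-1/2}$ and $n^{-1/3}$. Testing whether $x$ lies within $n^{-2/5}$ of either point shows that the Bayes error tends to zero.

However, $g_1=O(n)$ everywhere. By (14), $g_2\asymp n^{4/3}$ on a cap whose $f_1$-probability tends to $1-\gamma$. Thus $\liminf\mathcal E_G\ge(1-\gamma)/2$. Take $h=0$ for Kent classes, and let $h\to\infty$ for Fisher-Bingham classes.

(b) Take $f_1=f_{n,h,t}$ and $f_2=f_{n,-h,-t}$. These differ by a rotation, so $\tau_1=\tau_2$. In the limit,

$$\log\frac{g_1}{g_2}=8t\zeta+B\operatorname{sign}(x_2),\qquad B=\frac12\Big(\frac{1-\gamma}\gamma-\frac\gamma{1-\gamma}\Big).$$

Put $t=\sqrt{L/2}$ and choose $h>0$ so that $B=8t^2$. Then $1/\gamma\le8L+2$. A point of class 1 is misclassified when $x_2<0$ and $\zeta<t$, which has limiting probability $\gamma/2$. Class 2 is symmetric, so $\liminf\mathcal E_\tau\ge\gamma/2$. Classifying by the sign of $x_3$ has limiting error $\Phi(-2t)\le\varepsilon/2$.

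(c) Let $\sigma^2$ be the limiting variance of $x_2$. Then $\tau\to\sigma\alpha'$. In the limit, the densities of the two Gaussian coordinates cancel in $f/g$, and surface measure contributes a factor $\alpha'$. Hence

$$R\to\log\pi(x_2)+\tfrac12\log(2\pi)+\frac{(x_2-Ex_2)^2}{2\sigma^2},$$

where $\pi(x_2)\in\{\gamma,1-\gamma\}$ is the weight of the mode. Since $R$ is a quadratic in the rescaled variables with convergent coefficients,

$$E_fR\to\tfrac12\log(2\pi e)+\gamma\log\gamma+(1-\gamma)\log(1-\gamma).$$

Let $\gamma\to0$. ■

This completes the proof of Table 1. Part (a) holds for every $\alpha<1$, so the unimodality threshold in Theorem 12 is exact.

## 6. Conclusions

The worst-case cost of Gaussian modelling on the sphere depends on the family of the classes, and it can be bounded without reference to the dimension. For Bingham classes, the Gaussian classifier keeps the Bayes error exponent, however heteroscedastic the classes are. For vMF and unimodal Kent classes, its error vanishes with the Bayes error, but possibly much more slowly. Past the unimodality threshold it can fail on classes that are almost perfectly separable.

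That failure occurs because the Gaussian fit has a thickness normal to the sphere, which can differ greatly between classes. Multiplying by $\tau$ compensates for it and needs no further estimation. The resulting log-likelihood is within an absolute constant of the best Fisher-Bingham log-likelihood for every data set with nonsingular covariance.

Apart from those in Theorem 4(a), we have not tracked the constants in the upper bounds. Table 1 therefore describes how the error scales and gives no numerical guarantee at moderate $\varepsilon$. It also leaves out the error of estimating the class moments from a sample.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $S$ | unit sphere in $\mathbb R^p$ |
| $f$, $m$, $\Sigma$ | spherical density, its mean and its covariance |
| $g$, $z$ | Gaussian fit and $\Sigma^{-1/2}(x-m)$ |
| $\tau$, $R$ | thickness and remainder $\log(f/\tau g)$ |
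| $\varphi$, $\xi$, $C$ | parent Gaussian, its mean and its covariance |
| $Z$, $v$ | $\int_S\varphi$ and the standard deviation of the squared norm under $\varphi$ |
| $\varepsilon$, $L$ | Bayes error and $\log(1/\varepsilon)$ |
| $\mathcal E_G$, $\mathcal E_\tau$ | errors of the Gaussian and rescaled classifiers |
| $\rho$ | ratio of the two thicknesses |
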